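\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TNR}{\mathrm{TNR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\KL}{\mathrm{KL}}

\title{Exact-AdaDetect: Detection of LLM-Generated Text with\\ Exact False Negative Control and Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaDetectGPT \citep{zhou2025} separates human text from the output of a large language model (LLM) by comparing a learned martingale statistic with a normal quantile. Its false negative rate (FNR) is controlled only approximately. With $d$ features and $n$ training passages, its true negative rate (TNR) is within $O(d^\gamma/\sqrt n)$ of an oracle's, under margin and eigenvalue conditions. We construct a randomized detector that reads the same next-token probabilities and whose FNR equals the nominal level for every model, every length $L$ and every bounded witness function. Its TNR is within $O(\sqrt{d/n}+L^{-1/2}\log L+\eta^{1/3})$ of the oracle's, with no eigenvalue condition, where $\eta$ measures the fluctuation of the conditional variance. No detector with a valid FNR can improve any of these three terms. We also show that the TNR lower bound motivating AdaDetectGPT is false as stated, and we prove a finite-sample replacement.
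\end{abstract}

\section{Introduction}

Logits-based detectors judge a passage by the probabilities that an LLM assigns to its tokens \citep{mitchell2023,bao2024}. Their verdicts affect students, authors and reviewers, so their error rates should be known.

\citet{zhou2025} gave such guarantees for AdaDetectGPT, which transforms log-probabilities by a learned witness function. At nominal level $\alpha$, their Theorems 2 and 3 read
\begin{equation}\label{eq:old}
\E(\FNR)\le\alpha+O\Big(\frac{\log L}{\sqrt L}\Big)+O\big((\E|V_L-1|)^{1/3}\big),
\qquad
\E(\TNR)\ge\TNR_{w^*}-O\Big(\frac{d^\gamma}{\sqrt n}\Big).
\end{equation}
Here $V_L$ is a variance ratio and $w^*$ maximizes a population objective. The first bound is useful only when $V_L$ concentrates. The second needs a lower bound on eigenvalues, and the exponent of $d$ in its proof exceeds $3$.

\textbf{Our contribution}. We introduce a detector, Exact-AdaDetect, for which
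\begin{equation}\label{eq:new}
\FNR=\alpha,
\qquad
\E(\TNR)\ge\TNR_w-O\Big(\sqrt{\frac dn}+\frac{\log L}{\sqrt L}+\eta_w^{1/3}\Big).
\end{equation}
The equality needs no assumption on the LLM (Theorem~\ref{thm:fnr}). The inequality holds for every witness $w$ in the class that satisfies a variance and a margin condition, whether or not it equals $w^*$ (Theorem~\ref{thm:tnr}). The quantity $\eta_w$ is the relative fluctuation of its conditional variance.

The rate in \eqref{eq:new} is minimax optimal in $d$, $n$, $L$ and $\eta_w$ jointly (Theorem~\ref{thm:minimax}). Its last two terms cannot be avoided because the oracle can itself exceed the level by that much. If one accepts the approximate FNR in \eqref{eq:old}, both terms disappear, and we obtain regret $O(\sqrt{d/n})$ against the best witness with no assumptions.

Finally, we give a counterexample to Theorem 1 of \citet{zhou2025} and prove a corrected bound (Theorem~\ref{thm:signal}). In that bound, training by their linear system costs $O(d/n)$ at fixed signal strength.

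\subsection{Related works}

\textbf{Guarantees for detection}. \citet{zhou2026} allow the witness to depend on the whole prefix, as we do, and they control the other error, the false positive rate, by calibrating on human text. \citet{liang2026} bound the excess type II error of a detector built on hidden representations. \citet{radvand2025} derive exponential error bounds for log-perplexity tests from martingale concentration. \citet{li2026} study error exponents under contamination. To our knowledge, neither bound in \eqref{eq:old} has been improved before.

\textbf{Exact tests}. A Monte Carlo test \citep{dwass1957} has exact level, but it needs many generated passages for each prompt. Token-wise probability integral transforms \citep{rosenblatt1952} need none, but summing them changes the statistic and hence its power. Our backward recursion is a form of the recursive combination tests of \citet{brannath2002}; see also \citet{koning2025}. Its exactness follows from their principle. Our addition is a choice of combination rule that retains the power of a given martingale statistic against every alternative.

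\textbf{Martingale approximation and learning theory}. The rates $L^{-1/2}\log L$ and $\eta^{1/3}$, their sharpness for martingales, and the device of stopping at a variance budget are found in \citet{bolthausen1982} and \citet{mourrat2013}. Two of our three lower bounds adapt their ideas to language models. Our key lemma passes through an extremal two-point law, as in \citet{bentkus2004}. It plays the part that a Gaussian convolution inequality plays in \citet{fang2026}, but it is one-sided and holds at every quantile. Learning by empirical error under a level constraint is standard in Neyman--Pearson classification \citep{scott2005}. The random-sign alternatives in our remaining lower bound are those of \citet{paninski2008}.

\section{Preliminaries}

\textbf{Task and settings}. A passage $\bm X=(X_1,\dots,X_L)$, $L\ge2$, has tokens in a finite vocabulary. Its law is $p$ for a human and $q$ for the LLM. We write $p_t$ and $q_t$ for the conditional laws of $X_t$ given $X_{<t}$. The setting is white-box: $q_t$ can be evaluated along a given passage. The law $p$ is unknown, and we observe independent training passages $\bm X^{(1)},\dots,\bm X^{(n)}\sim p$. The FNR and TNR are the probabilities of the verdict ``human'' under $q$ and $p$, respectively. Fix $\alpha\in(0,1/2)$, let $\Phi$ be the standard normal distribution function, and put
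\[
z_\alpha=\Phi^{-1}(\alpha)<0,\qquad \ell=L^{-1/2}\log L .
\]

\textbf{Baseline method}. A witness is a family $w=(w_t)$ of functions $w_t(x\mid x_{<t})\in[-1/2,1/2]$. Suppressing the prefix, define
\[
D_t(x)=\E_{q_t}w_t-w_t(x),\quad s_t=\Var_{q_t}w_t,\quad
S_w=\sum_{t=1}^LD_t(X_t),\quad V_w=\sum_{t=1}^Ls_t .
\]
Then $|D_t|\le1$ and $s_t\le1/4$. AdaDetectGPT answers ``human'' when $T_w=-S_w/\sqrt{V_w}\le z_\alpha$; we set $T_w=0$ if $V_w=0$. Its TNR is denoted by $\TNR_w$.

Given nonzero bounded features $\phi_t(x\mid x_{<t})\in\mathbb R^d$, let
\[
\W=\{\beta^\top\phi:\ \beta\in\mathbb R^d,\ \sup|\beta^\top\phi|=1/2\}.
\]
The normalization is harmless because $T_w$ is invariant under positive scaling. \citet{zhou2025} take $\phi_t$ to be a spline basis evaluated at $\log q_t(x)$. We write
\[
v_w=\E_pV_w,\qquad \eta_w=\E_p|V_w/v_w-1|,\qquad \mu_w=\E_pS_w/\sqrt{v_w}.
\]
Their objective $T_w^{(2*)}$ is $\mu_w$, and $w^*$ maximizes it over $\W$.

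\textbf{Martingale central limit theorem}. Let $N$ be a sum of $L\ge2$ martingale differences bounded by $2$. Let $V$ be the sum of their conditional variances, and $v=\E V>0$. Then, with an absolute constant $C$,
\begin{equation}\label{eq:bolt}
\sup_z|\PP(N\le z\sqrt v)-\Phi(z)|\le C\big\{v^{-3/2}L\log L+(\E|V/v-1|)^{1/3}\big\}.
\end{equation}
This is due to \citet{bolthausen1982}; see \citet[Corollary 1.4]{mourrat2013}. We need it only for Theorems~\ref{thm:minimax} and~\ref{thm:signal}.

\section{Exact-AdaDetect}

Parts (a) and (b) define the detector for a given witness, Part (c) trains it, and Part (d) states the guarantees. The proofs are in Appendix~\ref{app:proofs}.

\textbf{(a) Statistical measure}. Let $G_a$ be a gamma variable with shape $a$ and scale $1$, so that its mean and variance are $a$. Put $H_a(y)=\PP(G_a>y)$ for $y\in\mathbb R$. Let $H_a^{-1}:(0,1]\to[0,\infty)$ be the inverse of its restriction to $[0,\infty)$.

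Besides $w$, the detector has a variance budget $v\ge0$. Define
\[
\tau=\max\Big\{0\le t\le L:\sum_{j\le t}s_j\le v\Big\},\qquad
\bar D_t=D_t\,\mathbb I\{t\le\tau\},\qquad
a_t=101+v-\sum_{j\le\min(t,\tau)}s_j .
\]
Both $a_t\ge101$ and the function $\bar D_t$ are determined by $X_{<t}$. Draw an independent seed $U_L$, uniform on $(0,1)$. For $t=L,\dots,1$, compute
\begin{equation}\label{eq:rec}
Y_t=H_{a_t}^{-1}(U_t),\qquad
U_{t-1}=\sum_xq_t(x)\,H_{a_t}\big(Y_t+\bar D_t(X_t)-\bar D_t(x)\big).
\end{equation}
Our statistic is $U_0$. Like $T_w$, it needs one pass of the LLM and sums over the vocabulary at each position.

The variable $Y_t$ summarizes the evidence after position $t$. Step \eqref{eq:rec} adds one token and transforms the sum back to a gamma law. We use gamma laws because they are more skewed to the right than any increment $D_t$ of the same variance. As a result, the error of a step has a favorable sign in the tails, where human passages may fall.

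\textbf{(b) Classification threshold}. We answer ``human'' when $U_0\le\alpha$, and denote the resulting rates by $\FNR_{w,v}$ and $\TNR_{w,v}$. The variable $\xi=-\log(1-U_L)$ is standard exponential. Define
\begin{align*}
b_\alpha(v)&=H_{101+v}^{-1}(\alpha)-(101+v)+16\log(1+v/101),\\
A(w,v)&=\Big\{V_w\le v,\ \ S_w-\sqrt{2\xi(101+v-V_w)}\ge b_\alpha(v)\Big\}.
\end{align*}

\begin{theorem}[Passage-wise comparison]\label{thm:path}
For every passage and every seed, $A(w,v)$ implies $U_0\le\alpha$. Moreover, there is a constant $C_\alpha$ such that, for $v\ge2$ and $0\le\delta\le1/2$, the event $A(w,v)$ holds whenever
\[
(1-\delta)v\le V_w\le v
\quad\text{and}\quad
T_w\le z_\alpha-C_\alpha(1+\sqrt\xi)\Big(\sqrt\delta+\frac{\log v}{\sqrt v}\Big).
\]
\end{theorem}

The statement is deterministic, so it applies however far $p$ is from $q$.

\textbf{(c) Learning the witness function}. Attach an independent seed to each training passage. Let $(\widehat w,\widehat v)\in\W\times[0,\infty)$ maximize the number of training passages on which $A(w,v)$ holds. This rule has no tuning parameter and does not run the recursion.

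A cheaper rule uses the linear system of \citet{zhou2025}. For $w=\beta^\top\phi$, write $S_w=\beta^\top\Psi$ and $V_w=\beta^\top\Lambda\beta$, where
\[
\Psi=\sum_t\{\E_{q_t}\phi_t-\phi_t(X_t)\},\qquad \Lambda=\sum_t\operatorname{Cov}_{q_t}\phi_t .
\]
Let $\widehat\psi$ and $\widehat\Sigma$ be the training averages of $\Psi$ and $\Lambda$. Let $\check w\in\W$ be a positive multiple of $\phi^\top\widehat\Sigma^{-1}\widehat\psi$, or any element of $\W$ if this is undefined or zero. For a tolerance $\delta$, put $\check v=(1+3\delta)n^{-1}\sum_iV_{\check w}(\bm X^{(i)})$. This pair does not depend on $\alpha$.

\textbf{(d) Statistical guarantees}. Expectations of rates are over the training data. Assumptions~\ref{as:var} and~\ref{as:margin}, stated in Appendix~\ref{app:assume}, ask that $v_w\ge\sigma^2L$ and that $T_w$ satisfy a margin condition with constant $M$.

\begin{theorem}[FNR]\label{thm:fnr}
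For every $q$, $L$, $w$ and $v$, the statistic $U_0$ is uniform on $(0,1)$ when $\bm X\sim q$. Hence $\FNR_{w,v}=\alpha$. For any learned pair $(w,v)$, this holds conditionally on the training data.
\end{theorem}

\begin{theorem}[TNR]\label{thm:tnr}
There is an absolute constant $C$ such that the following hold for all $p$, $q$ and $\phi$.
\begin{enumerate}
\item[(i)] $\E(\TNR_{\widehat w,\widehat v})\ge\sup_{w\in\W,\,v\ge0}\PP_p(A(w,v))-C\sqrt{d/n}$. Consequently, for every $w\in\W$ satisfying Assumptions~\ref{as:var} and~\ref{as:margin},
\[
\E(\TNR_{\widehat w,\widehat v})\ge\TNR_w-C\sqrt{d/n}-C_{\alpha,\sigma,M}\big(\ell+\eta_w^{1/3}\big).
\]
\item[(ii)] If $\widetilde w\in\W$ maximizes the number of training passages with $T_w\le z_\alpha$, then
\[
\E(\TNR_{\widetilde w})\ge\sup_{w\in\W}\TNR_w-C\sqrt{d/n}.
\]
\end{enumerate}
\end{theorem}

For the converse, a detector is any randomized function of the training data and the passage. It may know $q$, $\phi$ and $\eta$. Call it \emph{valid} if $\E(\FNR)\le\alpha$ for every $p$.

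\begin{theorem}[Optimality]\label{thm:minimax}
There are $c,M,L_0>0$, depending only on $\alpha$, with the following property. For all $L\ge L_0$, $n\ge1$, $d\ge2$ and $\eta\in[0,1]$, there are an LLM $q$ and $d$ features, each a function of $\log q_t(x)$, such that every valid detector has
\[
\E(\TNR)\le\TNR_w-c\big(\min\{1,\sqrt{d/n}\}+\ell+\eta^{1/3}\big)
\]
for some $p$ and some $w\in\W$. This $w$ has $\eta_w\le\eta$ and satisfies Assumptions~\ref{as:var} and~\ref{as:margin} with constants $\sigma^2=1/5$ and $M$.
\end{theorem}

Three comments are in order.
\begin{itemize}
\item Theorems~\ref{thm:fnr}--\ref{thm:minimax} determine the minimax regret of valid detectors up to constants. Exact-AdaDetect attains it without knowing $\sigma$, $M$ or $\eta_w$. The true and false positive rates follow by taking complements.
\item Theorem~\ref{thm:tnr}(ii) keeps the statistic and threshold of AdaDetectGPT and changes only the training. Compared with \eqref{eq:old}, it needs no margin or eigenvalue condition, has a stronger oracle, and has the factor $\sqrt d$.
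\item The lower bounds $\ell$ and $\eta^{1/3}$ are proved with $p=q$. They exhibit LLMs on which the normal threshold has FNR at least $\alpha+c(\ell+\eta^{1/3})$. Thus no sharper analysis of AdaDetectGPT itself could give Theorem~\ref{thm:fnr}.
\end{itemize}

\textit{An analytical example}. Theorem 1 of \citet{zhou2025} asserts that $\TNR_w$ is asymptotically at least $\min\{\alpha+\Phi'(z_\alpha)\mu_w,1-\alpha\}$. Suppose that two thirds of human authors write exactly like the LLM, while the others differ enough that $\mu_w\to\infty$. The asserted bound is then $1-\alpha$, yet no valid detector has TNR above $\alpha+1/3$. Appendix~\ref{app:example} gives such an example satisfying their variance conditions.

A correct bound must therefore account for the spread of the signal across passages. For a fixed $\kappa>0$, define
\[
\Delta_w=\sum_t\E_{p_t}D_t,\quad \rho_w^2=\frac{\Var_p\Delta_w}{v_w},\quad
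V'_w=\sum_t\Var_{p_t}w_t,\quad \eta'_w=\E_p\Big|\frac{V'_w}{\kappa^2v_w}-1\Big| .
\]
Equal variance corresponds to $\kappa=1$. Allowing other values follows a remark of \citet{zhou2025}.

\begin{theorem}[TNR lower bound]\label{thm:signal}
Let $x>0$ and $0<\delta\le1/12$. The constant $C$ below depends only on $\alpha,\sigma,\kappa$.
\begin{enumerate}
\item[(i)] If $w$ satisfies Assumption~\ref{as:var} and $1+\delta\le v/v_w\le1+5\delta$, then
\[
\min\{\TNR_w,\TNR_{w,v}\}\ge\Phi\Big(\frac{z_\alpha+\mu_w-x}{\kappa}\Big)-\frac{\rho_w^2}{x^2}
-C\Big(\ell+\sqrt\delta+\frac{\eta_w+\eta'_w}{\delta}\Big).
\]
\item[(ii)] Suppose that the features are linearly independent and every $w\in\W$ satisfies Assumption~\ref{as:var}. With suprema over $\W$, put $\mu^*=\sup\mu_w$, $\rho=\sup\rho_w$, $d_\rho=(1+\rho^2)d$ and $\bar\eta=\E_p\sup|V_w/v_w-1|+\sup\eta'_w$. Then
\begin{align*}
\E(\TNR_{\check w,\check v})\ge{}&\Phi\Big(\frac{z_\alpha+\mu^*-x}{\kappa}\Big)-\frac{2\rho^2}{x^2}
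-C\Big(\ell+\sqrt\delta+\frac{\bar\eta}{\delta}\Big)\\
&-C_\kappa\min\Big\{\sqrt{\frac{d_\rho}{n}},\ \frac{d_\rho}{n\mu^*}\Big\}.
\end{align*}
\end{enumerate}
\end{theorem}

Assume the variance conditions of \citet{zhou2025}, together with $\mu_w\ge0$ and $\rho_w=o(1+\mu_w)$. Choose $\rho_w\ll x\ll1+\mu_w$ and let $\delta\to0$ slowly. Part (i) then gives the bound $\Phi(z_\alpha+\mu_w)-o(1)$. Its leading term exceeds theirs for every $\mu_w>0$ and is not capped at $1-\alpha$. The condition on $\rho_w$ cannot be weakened to $O(1+\mu_w)$, because $\rho_w=\sqrt2\mu_w$ in the example.

\section{Conclusion}

The normal approximation in AdaDetectGPT can be replaced by an exact calibration that reads the same probabilities, and the resulting regret is optimal up to constants.

The results have limits. They concern the white-box setting, and the detector uses one random seed. The rule $(\widehat w,\widehat v)$ solves a non-convex problem that depends on $\alpha$, while the closed-form rule needs the stronger conditions of Theorem~\ref{thm:signal}(ii). The constants $101$ and $16$ are not optimized, so the TNR bounds are meant for long passages, although the FNR is exact at every length. We report no experiments.

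\appendix

\section{Details on the analytical example}\label{app:example}

Take tokens $\{0,1\}$, $q_t(1)=2/3$ and $w_t(x)=x-1/2$, which is an increasing affine function of $\log q_t(x)$. Let $p_1=q_1$. For $t\ge2$, let $p_t=q_t$ if $X_1=1$, and let $p_t(1)=2/3-t^{-1/4}/3$ if $X_1=0$.

Under both laws, the conditional and unconditional variances of $X_t$ lie in $[2/9,1/4]$ and tend to $2/9$, uniformly in the prefix. So the equal variance and variance ratio conditions of \citet[Assumptions 3 and 4]{zhou2025} hold. Also
\[
v_w=\frac{2L}9,\qquad \Delta_w=\frac{\mathbb I\{X_1=0\}}3\sum_{t=2}^Lt^{-1/4},
\]
so $\mu_w\asymp L^{1/4}$ and $\rho_w=\sqrt2\mu_w$.

The laws $p$ and $q$ agree on $\{X_1=1\}$, which has probability $2/3$. Every detector therefore has $\TNR\le\FNR+1/3$. The FNR of AdaDetectGPT tends to $\alpha$ by the central limit theorem. Hence $\limsup\TNR_w\le\alpha+1/3<1-\alpha$ for $\alpha<1/3$, contradicting their Theorem 1. The gap is in their Lemma S2, which applies Jensen's inequality to a concave function in the wrong direction.

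\section{Technical assumptions}\label{app:assume}

\begin{assumption}[Variance]\label{as:var}
$v_w\ge\sigma^2L$, where $\sigma>0$.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
$\PP_p(z_\alpha-x<T_w\le z_\alpha)\le Mx$ for all $x\ge\ell$.
\end{assumption}

In Theorem~\ref{thm:tnr}(i), these concern only the witness used for comparison. At $w^*$ they follow from Assumptions 3 and 1 of \citet{zhou2025}, respectively. Their Assumptions 3 and 4 make $V_w/L$ and $V'_w/L$ approach a common deterministic sequence in probability. By boundedness, this gives $\eta_w\to0$ and $\eta'_w\to0$ with $\kappa=1$.

\section{Proofs}\label{app:proofs}

\subsection{Notations}

The positive constants $C$ and $c$ may change from line to line, and they depend only on the parameters allowed in the statement being proved. We write $Z$ for an independent standard normal variable, and $\|\cdot\|$ for the Euclidean or operator norm.

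\subsection{Preparatory results}

\begin{lemma}[One-step domination]\label{lem:step}
Let $a\ge101$. Let $D$ be independent of $G_a$, with $|D|\le1$, $\E D=0$ and $\E D^2=s\le1/4$. Then, for all $y\in\mathbb R$,
\[
\PP(G_a+D+s>y)\le\PP(G_{a+s}+15s/a>y).
\]
\end{lemma}

\begin{proof}
Assume $s>0$. Put $m=a-1\ge100$, $b=1+s$, $h=15s/a<1$ and $\zeta=D+s\in[-1,b]$. Let $g$ be the density of $G_a$, extended by zero, and let $f(u)=H_a(y-u)$. The function $f$ is nondecreasing and $C^3$, with $f'(u)=g(y-u)$ and $f'''(u)=g''(y-u)$. Since gamma shapes add, we must prove $\E f(\zeta)\le\E f(G_s+h)$.

\emph{Step 1: interpolation.} Let $\theta$ equal $b$ with probability $s/b$, and $0$ otherwise. Each of $\zeta$, $\theta$ and $G_s$ has mean $s$ and second moment $sb$. Let $Q_1$ and $Q_2$ be the quadratic Hermite interpolants of $f$ at the nodes $0,0,b$ and $0,b,b$. Both agree with $f$ on $\{0,b\}$, so
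\[
\E Q_1(\zeta)=\E f(\theta)=\E Q_2(G_s).
\]
Put $B(u)=\sup_{-1\le u'\le u}\max\{-f'''(u'),0\}$. The remainder formula for interpolation gives
\begin{align*}
f(u)-Q_1(u)&\le B(b)\,u^2(b-u)/6 &&(-1\le u\le b),\\
Q_2(u)-f(u)&\le B(\max\{b,u\})\,u(u-b)^2/6 &&(u\ge0).
\end{align*}
Since $b-\zeta\le2$, we have $\E\{\zeta^2(b-\zeta)\}\le2sb\le2.5s$. Thus
\begin{equation}\label{eq:interp}
\E f(\zeta)-\E f(G_s)\le\tfrac16\Big[2.5sB(b)+\E\big\{B(\max\{b,G_s\})\,G_s(G_s-b)^2\big\}\Big].
\end{equation}

\emph{Step 2: bounding $B$.} For $z>0$,
\[
\frac{g''(z)}{g(z)}=\frac{(z-m)^2-m}{z^2}\ge-\frac1{m-1},
\]
where the inequality is equivalent to $m(z-m+1)^2\ge0$. Moreover, $g''(z)<0$ only if $|z-m|<\sqrt m$, which implies $0.9m<z<1.1m$. If $y\le0.9m-1$, then $B\equiv0$, and \eqref{eq:interp} proves the lemma.

Suppose now that $y>0.9m-1$. For $z\ge y-2\ge0.87m$, we have $(\log g)'(z)=m/z-1\le0.15$. Hence
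\begin{equation}\label{eq:local}
g(y+u)\le1.2\,g(y)\quad(0\le u\le1),\qquad g(y-u)\ge e^{-0.3}g(y)\quad(0\le u\le2).
\end{equation}
If $u\ge0$ and $z=y-u\in(0,1.1m)$, then
\[
\frac{g(z)}{g(y)}=e^u\Big(1+\frac uz\Big)^{-m}\le e^u\Big(1+\frac u{1.1m}\Big)^{-m}\le e^u\Big(1+\frac u{11}\Big)^{-10}=:\omega(u).
\]
The last step uses that $(1+x/m)^m$ increases in $m$. The function $\omega$ increases on $[0,\infty)$, with $\omega(0)=1$ and $\omega(5/4)<1.2$. With $\lambda=g(y)/(a-2)$, it follows that
\[
B(b)\le1.2\lambda,\qquad B(\max\{b,u\})\le1.2\lambda\,\omega(u)\quad(u\ge0).
\]

\emph{Step 3: the shift covers the error.} We have $u^s(u-b)^2\le2+u^3$ for $u\ge0$, and $\Gamma(1+s)\ge0.88$. Therefore
\[
\E\{\omega(G_s)G_s(G_s-b)^2\}=\frac s{\Gamma(1+s)}\int_0^\infty\frac{u^s(u-b)^2}{(1+u/11)^{10}}\,du
\le\frac s{0.88}\Big(\frac{22}9+\frac{11^4}{504}\Big)\le36s .
\]
So the right side of \eqref{eq:interp} is at most $7.7\,sg(y)/(a-2)$. On the other hand, $\PP(G_s\le1)\ge3/4$ by Markov's inequality, and \eqref{eq:local} gives
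\[
\E f(G_s+h)-\E f(G_s)=\E\int_0^hg(y-G_s-u)\,du\ge\tfrac34e^{-0.3}hg(y)\ge8\,sg(y)/a .
\]
Since $8/a\ge7.7/(a-2)$ for $a\ge101$, the lemma follows.
\end{proof}

\begin{lemma}[Gamma quantiles]\label{lem:quant}
For $a\ge101$ and $\xi>0$,
\[
H_a^{-1}(1-e^{-\xi})\ge a-\sqrt{2a\xi},\qquad H_a^{-1}(\alpha)\le a-z_\alpha\sqrt a+C_\alpha .
\]
\end{lemma}

\begin{proof}
For $u\ge0$, $\log\E e^{-u(G_a-a)}=a\{u-\log(1+u)\}\le au^2/2$. Chernoff's bound gives $\PP(G_a\le a-\sqrt{2a\xi})\le e^{-\xi}$, which is the first claim.

Next, $G_a$ is a sum of $\lfloor a\rfloor$ independent gamma variables with a common shape in $[1,2]$. By the Berry--Esseen theorem, $H_a^{-1}(\alpha)\le a+\sqrt a\,\Phi^{-1}(1-\alpha+C/\sqrt a)$ when $C/\sqrt a\le\alpha/2$. This gives the second claim for such $a$. The remaining $a$ form a bounded set and are covered by enlarging $C_\alpha$.
\end{proof}

\begin{lemma}[Empirical maximization]\label{lem:vc}
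Consider a family of events indexed by $k$ real parameters. Suppose it is defined by three polynomial inequalities of degree at most $4$ in the parameters and the observation. If $\widehat A$ maximizes the empirical frequency over a subfamily $\mathcal A$, based on $n$ i.i.d.\ observations, then $\E\,\PP(\widehat A)\ge\sup_{A\in\mathcal A}\PP(A)-C\sqrt{k/n}$.
\end{lemma}

\begin{proof}
A class defined by a Boolean formula in $j$ polynomial inequalities of degree at most $r$, with $k$ parameters, has VC dimension at most $2k\log_2(8erj)$ \citep[Theorem 2.2]{goldberg1995}. A class of VC dimension at most $\nu$, $\nu\ge1$, satisfies $\E\sup_A|\PP_n(A)-\PP(A)|\le C\sqrt{\nu/n}$, where $\PP_n$ is the empirical measure \citep[Theorem 8.3.23]{vershynin2018}. The regret of $\widehat A$ is at most twice this supremum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}

Suppose $V_w\le v$. Then $\tau=L$ and $a_{t-1}=a_t+s_t$ for all $t$. Put $Y_0=H_{a_0}^{-1}(U_0)$. Apply Lemma~\ref{lem:step} with $D$ distributed as $D_t$ under $q_t$, and with $y=Y_t+D_t(X_t)+s_t$. By \eqref{eq:rec}, it gives $U_{t-1}\le H_{a_{t-1}}(y-15s_t/a_t)$. Since $Y_{t-1}\ge0$ and $H_{a_{t-1}}$ is strictly decreasing on $[0,\infty)$, we get $Y_{t-1}\ge y-15s_t/a_t$. Equivalently,
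\[
Y_{t-1}-a_{t-1}\ge Y_t-a_t+D_t(X_t)-15s_t/a_t .
\]
We have $s_t/a_{t-1}\le\log(a_{t-1}/a_t)$ and $a_{t-1}/a_t\le16/15$. Hence $15\sum_ts_t/a_t\le16\log(1+v/101)$. Summing over $t$ and applying Lemma~\ref{lem:quant} to $Y_L$ yields
\[
Y_0-a_0\ge S_w-\sqrt{2\xi(101+v-V_w)}-16\log(1+v/101).
\]
On $A(w,v)$ this gives $Y_0\ge H_{a_0}^{-1}(\alpha)$, that is, $U_0\le\alpha$.

For the second claim, put $r=\sqrt{\delta v}+\log v\ge\log2$. If $(1-\delta)v\le V_w\le v$, then
\[
\sqrt{101+v}-\sqrt{V_w}\le\sqrt{101+v-V_w}\le Cr .
\]
By Lemma~\ref{lem:quant},
\[
b_\alpha(v)+\sqrt{2\xi(101+v-V_w)}\le-z_\alpha\sqrt{V_w}+C'_\alpha(1+\sqrt\xi)r .
\]
Since $V_w\ge v/2$, the hypothesis on $T_w$ gives $S_w\ge-z_\alpha\sqrt{V_w}+C_\alpha(1+\sqrt\xi)r/\sqrt2$. It remains to take $C_\alpha=\sqrt2C'_\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:fnr}}

We show by downward induction that $U_t$ is uniform conditionally on $X_1,\dots,X_t$. This holds for $t=L$. Suppose it holds for some $t\ge1$, and condition on $X_{<t}$. Then $a_t$ and the function $\bar D_t$ are fixed, $X_t\sim q_t$, and $Y_t$ has the law of $G_{a_t}$ independently of $X_t$. So $Y_t+\bar D_t(X_t)$ has the continuous survival function
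\[
y\mapsto\sum_xq_t(x)H_{a_t}(y-\bar D_t(x)).
\]
By \eqref{eq:rec}, $U_{t-1}$ is this function evaluated at $Y_t+\bar D_t(X_t)$, and is therefore uniform given $X_{<t}$. The case $t=0$ is the theorem. The training data are independent of $(\bm X,U_L)$, so we may condition on them throughout. \qed

\subsection{Proof of Theorem~\ref{thm:tnr}}

In terms of the observation $(\Psi,\Lambda,\xi)$, the event $A(w,v)$ reads
\[
\beta^\top\Lambda\beta\le v,\qquad \beta^\top\Psi\ge b,\qquad (\beta^\top\Psi-b)^2\ge2\xi(101+v-\beta^\top\Lambda\beta),
\]
with $b=b_\alpha(v)$. Lemma~\ref{lem:vc}, with parameters $(\beta,v,b)\in\mathbb R^{d+2}$, and Theorem~\ref{thm:path} give the first claim of (i). Likewise, $T_w\le z_\alpha$ is equivalent to $V_w>0$, $S_w\ge0$ and $S_w^2\ge z_\alpha^2V_w$. Lemma~\ref{lem:vc} then gives (ii).

Now let $w$ satisfy both assumptions, and put $\delta=\eta_w^{2/3}$ and $v=(1+\delta)v_w$. We may assume $\delta\le1/4$ and $\sigma^2L\ge2$. Otherwise $\ell+\eta_w^{1/3}$ is bounded below in terms of $\sigma$, and the claim is trivial.

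By Markov's inequality, $F=\{|V_w/v_w-1|\le\delta\}$ has $p$-probability at least $1-\eta_w^{1/3}$. On $F$ we have $(1-2\delta)v\le V_w\le v$. Also $\sigma^2L\le v\le L$, so $\log v/\sqrt v\le\ell/\sigma$. By Theorem~\ref{thm:path}, $A(w,v)$ contains $F\cap\{T_w\le z_\alpha-r\}$, where $r=C(1+\sqrt\xi)(\ell+\eta_w^{1/3})$ and $C\ge1$. As $r\ge\ell$ is independent of the passage, Assumption~\ref{as:margin} gives
\[
\PP_p(A(w,v))\ge\TNR_w-\eta_w^{1/3}-M\,\E r .
\]
Since $\E\sqrt\xi\le1$, this completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

We give one construction for each of the three terms, and use the one whose term is largest. Throughout, $L\ge L_0$ with $L_0$ sufficiently large.

\textbf{The term $\min\{1,\sqrt{d/n}\}$.} Let $k=\lfloor d/2\rfloor$. The vocabulary has $2k$ groups. Group $j$ contains $j$ tokens, each of probability $1/(2kj)$, and tokens are i.i.d.\ under $q$. The features are the group indicators, padded with a zero if $d$ is odd. They are functions of the log-probability.

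For $e\in\{\pm1\}^k$, let $h_e$ equal $e_i$ on group $2i-1$ and $-e_i$ on group $2i$. Put
\[
c_0=\tfrac12\min_{[z_\alpha,z_\alpha+1]}\Phi',\qquad \mu=c_0\min\{1,\sqrt{k/n}\}.
\]
Under $p=p_e$, tokens are i.i.d.\ with density $1+\mu h_e/\sqrt L$ relative to $q_t$. For $w=-h_e/2$, we have $V_w=L/4$, $\eta_w=0$ and $T_w=-L^{-1/2}\sum_th_e(X_t)$. By the Berry--Esseen theorem,
\[
\sup_z|\PP_{p_e}(T_w\le z)-\Phi(z+\mu)|\le C/\sqrt L .
\]
This gives Assumption~\ref{as:margin} and $\TNR_w\ge\alpha+2c_0\mu-C/\sqrt L$.

Let $P_j$ be the law of $j$ passages drawn from $p_e$, with a common uniformly random $e$. For an independent copy $e'$,
\[
1+\chi^2(P_{2n}\|q^{\otimes2n})=\E\Big(1+\frac{\mu^2e^\top e'}{kL}\Big)^{2nL}
\le\E\exp\Big(\frac{2n\mu^2e^\top e'}k\Big)\le\exp\Big(\frac{2n^2\mu^4}k\Big).
\]
Hence $\KL(P_{2n}\|q^{\otimes2n})\le2n^2\mu^4/k$. By the chain rule, this divergence equals $\sum_{j=0}^{2n-1}I_j$, where $I_j=\KL(P_{j+1}\|P_j\otimes q)\ge0$. Now $I_j$ is a constant minus the conditional entropy of one passage given $j$ others. By exchangeability, it is nondecreasing in $j$. Therefore $I_n\le2n\mu^4/k\le2c_0^2\mu^2$.

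By Pinsker's inequality, $P_{n+1}$ and $P_n\otimes q$ are within $c_0\mu$ in total variation. So a valid detector has $\E(\TNR)\le\alpha+c_0\mu$ on average over $e$, and thus for some $e$. Its regret there is at least $c_0\mu-C/\sqrt L$. When $\min\{1,\sqrt{d/n}\}\ge\ell$, this is at least $c\min\{1,\sqrt{d/n}\}$.

\textbf{Setup for the other two terms.} We take $p=q$, so every valid detector has $\E(\TNR)\le\alpha$. It suffices to bound $\PP_q(T_w\le z_\alpha)-\alpha$ from below. There are five tokens, and each $q_t$ is one of
\[
q^+=(\tfrac13,\tfrac16,\tfrac16,\tfrac16,\tfrac16),\qquad
q^-=(\tfrac13,\tfrac13,\tfrac16,\tfrac16,0),\qquad
q^0=(\tfrac13,\tfrac13,\tfrac13,0,0).
\]
Let $w_t(x)=1/2$ if $q_t(x)>1/4$, and $w_t(x)=-1/2$ otherwise. Take $\phi=(w,0,\dots,0)$. Put $J_t=-D_t(X_t)/\sqrt{2/9}$ and $R_t=J_1+\dots+J_t$. Under $q^\pm$, the variable $J_t$ lies in $\{\pm\sqrt2,\pm1/\sqrt2\}$ and has mean $0$, variance $1$ and third moment $\pm1/\sqrt2$. Under $q^0$ it is zero.

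\textbf{The term $\ell$.} For a constant $K\ge1$ chosen below, put
\[
b=z_\alpha\sqrt L-\sqrt{K\log L},\qquad r_t=K+L-t,\qquad u_t(x)=\Phi\big((b-x)/\sqrt{r_t}\big).
\]
We take $L_0$ so large that $2K\log L\le L$. Use $q^+$ at step $t$ if $u_t'''(R_{t-1})\ge0$, and $q^-$ otherwise. Then $V_w=2L/9$, $\eta_w=0$ and $T_w=R_L/\sqrt L$. By \eqref{eq:bolt}, for $t\ge L/2$ the Kolmogorov distance between $R_t$ and $\sqrt tZ$ is at most $C\ell$. In particular, Assumption~\ref{as:margin} holds.

We have $u_{t-1}(x)=\E u_t(x+Z)$. Expand $u_t(R_{t-1}+J_t)$ and $u_t(R_{t-1}+Z)$ to third order, with integral remainders. Since $J_t$ takes at most four values,
\begin{equation}\label{eq:lind}
\E u_t(R_t)-\E u_{t-1}(R_{t-1})\ge\frac{\E|u_t'''(R_{t-1})|}{6\sqrt2}-C\sup_y\E|u_t^{(4)}(R_{t-1}+y)| .
\end{equation}
For $t\le L/2+1$, we have $r_t\ge L/2$, so the right side is at least $-C/L^2$.

Let $t>L/2+1$. For $j=3,4$, the function $|u_t^{(j)}|$ has total variation at most $Cr_t^{-j/2}$. Integration by parts shows that replacing $R_{t-1}$ by $\sqrt{t-1}Z$ changes the right side of \eqref{eq:lind} by at most $C\ell r_t^{-3/2}$. The density of $\sqrt{t-1}Z$ is at most $C/\sqrt L$ everywhere, and at least $c/\sqrt L$ on $[b-\sqrt{r_t},b+\sqrt{r_t}]$. The integral of $|u_t'''|$ over that interval is $c/r_t$, and $\int|u_t^{(4)}|\le Cr_t^{-3/2}$. So the right side of \eqref{eq:lind} is at least $c/(r_t\sqrt L)-C\ell r_t^{-3/2}$.

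Summing over $t$ gives, with $c$ and $C$ independent of $K$,
\[
\E u_L(R_L)\ge u_0(0)+\frac{c\log(L/(2K))}{\sqrt L}-\frac{C\ell}{\sqrt K}-\frac CL .
\]
Moreover, $u_0(0)\ge\alpha-\sqrt{K\log L/L}$ and $u_L(x)\le\mathbb I\{x\le z_\alpha\sqrt L\}+L^{-1/2}$. Choose $K$ with $C/\sqrt K\le c/2$, and then $L_0$ large. We obtain $\PP_q(T_w\le z_\alpha)\ge\alpha+c\ell/4$.

\textbf{The term $\eta^{1/3}$.} Assume $\eta^{1/3}\ge\ell$. Put $m=\lfloor\eta^{2/3}L/10\rfloor$ and $\varepsilon=\sqrt{m/L}$. Then $m\ge(\log L)^2/10-1$ is large, and $\varepsilon\ge\eta^{1/3}/4$. Let $R'_t$ be the walk that uses $q^+$ at every step, and put
\[
F=\big\{-2\sqrt m\le R'_{L-m}-z_\alpha\sqrt{L-m}\le-\sqrt m\big\}.
\]
The Berry--Esseen theorem gives $c\varepsilon\le\PP(F)\le\varepsilon$. The LLM follows this walk, except that on $F$ it uses $q^0$ for the last $m$ tokens. Then $V_w=\frac29(L-m\mathbb I_F)$, so
\[
v_w\ge L/5,\qquad \eta_w\le\frac{2m\PP(F)}{0.9L}\le3\varepsilon^3\le\eta .
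\]
On $F$ we have $T_w\le z_\alpha-\varepsilon$, and off $F$ we have $T_w=R'_L/\sqrt L$. Thus
\[
\PP(z_\alpha-x<T_w\le z_\alpha)\le x+C/\sqrt L+\varepsilon\,\mathbb I\{x>\varepsilon\},
\]
which gives Assumption~\ref{as:margin}. The event $\{R'_L-R'_{L-m}>2\sqrt m\}$ is independent of $F$ and has probability at least $c$. Together with $F$ it forces $R'_L>z_\alpha\sqrt L$, because $z_\alpha<0$. Therefore
\[
\PP(T_w\le z_\alpha)=\PP(R'_L\le z_\alpha\sqrt L)+\PP(F,\ R'_L>z_\alpha\sqrt L)\ge\alpha-C/\sqrt L+c\varepsilon .
\]
For large $L_0$, this is at least $\alpha+c\eta^{1/3}/8$. \qed

\subsection{Proof of Theorem~\ref{thm:signal}}

\textbf{Part (i).} We may assume $\sigma^2L\ge2$ and $\eta'_w\le1/2$. The event $F=\{|V_w/v_w-1|\le\delta\}$ has $p$-probability at least $1-\eta_w/\delta$. On $F$ we have $(1-6\delta)v\le V_w\le v$ and $\sqrt{V_w}\le(1+\delta)\sqrt{v_w}$. Also $\sigma^2L\le v\le L$. By Theorem~\ref{thm:path}, both detectors answer ``human'' on
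\[
F\cap\{S_w/\sqrt{v_w}\ge r-z_\alpha\},\qquad r=C(1+\sqrt\xi)(\sqrt\delta+\ell).
\]
Write $S_w=\Delta_w+N$. By Chebyshev's inequality, $\Delta_w/\sqrt{v_w}\ge\mu_w-x$ outside an event of probability at most $\rho_w^2/x^2$.

Under $p$, $N$ is a sum of martingale differences bounded by $1$, and their conditional variances sum to $V'_w$. We have $|\E V'_w/(\kappa^2v_w)-1|\le\eta'_w$ and $\E|V'_w/\E V'_w-1|\le4\eta'_w$. By \eqref{eq:bolt}, the Kolmogorov distance between $N/(\kappa\sqrt{v_w})$ and $Z$ is at most $C(\ell+(\eta'_w)^{1/3})$. As $r$ is independent of $N$, both rates are at least
\[
\E\,\Phi\Big(\frac{z_\alpha+\mu_w-x-r}{\kappa}\Big)-\frac{\rho_w^2}{x^2}-\frac{\eta_w}\delta-C\big(\ell+(\eta'_w)^{1/3}\big).
\]
The claim follows because $\Phi$ is $1$-Lipschitz and $(\eta'_w)^{1/3}\le\sqrt\delta+\eta'_w/\delta$.

\textbf{Part (ii).} We may assume $\bar\eta\le1$. The matrix $\E_p\Lambda$ is positive definite. After a linear change of features, which alters neither $\W$ nor $\check w$, it is the identity. Put $\psi=\E_p\Psi$ and $u(\beta)=\beta/\|\beta\|$. Then $v_w=\|\beta\|^2$, $\mu_w=u(\beta)^\top\psi$ and $\mu^*=\|\psi\|$.

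We have $\E\|\widehat\Sigma-I\|\le\E_p\|\Lambda-I\|\le\bar\eta$. So $F'=\{\|\widehat\Sigma-I\|\le\delta\}$ has probability at least $1-\bar\eta/\delta$. On $F'$,
\[
1+\delta\le(1+3\delta)(1-\delta)\le\check v/v_{\check w}\le(1+3\delta)(1+\delta)\le1+5\delta .
\]

Put $\epsilon=\|\widehat\psi-\psi\|$ and $\theta=1-4\delta^2$. We claim that on $F'$,
\begin{equation}\label{eq:angle}
\mu_{\check w}\ge\theta\mu^*-4\min\{\epsilon,\epsilon^2/\mu^*\},
\end{equation}
where a quotient by zero is read as $+\infty$. This is immediate if $\psi=0$ or $\widehat\psi=0$. Otherwise let $\check\beta=\widehat\Sigma^{-1}\widehat\psi$, so that $\|\widehat\psi-\check\beta\|\le\delta\|\check\beta\|$. The inequality $\|u(y)-u(y')\|\le2\|y-y'\|/\|y'\|$ gives
\[
\|u(\check\beta)-u(\widehat\psi)\|\le2\delta,\qquad \|u(\widehat\psi)-u(\psi)\|\le2\min\{1,\epsilon/\mu^*\}.
\]
Hence
\[
\mu^*-\mu_{\check w}=\tfrac12\mu^*\|u(\check\beta)-u(\psi)\|^2\le4\delta^2\mu^*+4\min\{\mu^*,\epsilon^2/\mu^*\}.
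\]
The last minimum is at most $\epsilon$, which proves \eqref{eq:angle}.

For every $w\in\W$, $\Var_pS_w\le2\E_pV'_w+2\Var_p\Delta_w\le(4\kappa^2+2\rho^2)v_w$. Thus $\E\epsilon^2=n^{-1}\operatorname{tr}\operatorname{Cov}_p\Psi\le C_\kappa d_\rho/n$.

On $F'$, apply part (i) conditionally on the training data, with $\theta x$ in place of $x$. By \eqref{eq:angle} and $\theta^{-2}\le2$,
\[
\TNR_{\check w,\check v}\ge\Phi\Big(\frac{z_\alpha+\theta(\mu^*-x)}\kappa\Big)-\frac4\kappa\min\Big\{\epsilon,\frac{\epsilon^2}{\mu^*}\Big\}-\frac{2\rho^2}{x^2}-C\Big(\ell+\sqrt\delta+\frac{\bar\eta}\delta\Big).
\]
The derivative of $\theta\mapsto\Phi((z_\alpha+\theta y)/\kappa)$ is bounded uniformly in $y\in\mathbb R$ and $\theta\in[1/2,1]$. Replacing $\theta$ by $1$ therefore costs at most $C\delta^2$. Taking expectations and subtracting the probability that $F'$ fails proves the claim. \qed

\end{document}
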